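\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\EqvCont}{\mathrm{EqvCont}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\up}{{\uparrow}}

\title{Invertible Category-Equivariant Networks:\\
Scalar Channels and a Classification Theorem for Nonlinear Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Invertible Category-Equivariant Networks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An invertible category-equivariant network is a natural homeomorphism between two feature functors. We ask when this forces the functors to be linearly isomorphic, and we answer the question for all finite posets with a least element and all finite acyclic quivers. The criterion involves the scalar channels that drive the gates of such networks. Natural homeomorphism implies linear isomorphism if and only if finitely many indecomposable feature functors have a nonzero linear scalar channel and none has two independent ones. We prove that the criterion is sufficient for every finite poset. It holds for many categories of wild representation type and fails for some orientations of $D_4$. Among trees with a single sink, it selects exactly the Dynkin diagrams whose sink is a minuscule node.
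\end{abstract}

\section{Introduction}\label{sec:intro}

The design of an equivariant model starts with a choice of feature types. In Maruyama's category-equivariant neural networks (CENNs) \cite{Mar25}, a feature type is a \emph{functor} into vector spaces and a layer is a continuous \emph{natural transformation}, usually nonlinear. Feature types can therefore be equivalent in two senses: they can be linearly isomorphic, or an invertible nonlinear layer can convert one into the other. When the two senses agree, we call the category \emph{rigid}. Over a rigid category, linear algebra decides which feature types can be exchanged by an equivariant normalizing flow or a reversible network. Table~\ref{tab:examples} shows some consequences of our results.

\begin{table}[!h]
\centering
\caption{Rigidity of some categories. Arrows point in the direction of feature transport.}
\renewcommand{\arraystretch}{1.15}
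\begin{tabular}{l@{\quad}l}
\hline
\textbf{Category} & \textbf{When it is rigid}\\
\hline
Tree with a single source & always\\
Tree with a single sink & Dynkin diagram with a minuscule sink\\
Lattice $[m]\times[n]$, $2\le m\le n$ & $m=2$ and $n\le4$\\
Poset of cells of a regular CW complex & disjoint union of paths\\
\hline
\end{tabular}
\label{tab:examples}
\end{table}

We prove the following.
\begin{enumerate}
\item A finite poset is rigid if it has \emph{few channels}: only finitely many indecomposable feature functors have a nonzero linear scalar channel, and on each of them it is unique up to scale. A combinatorial reduction tests this condition.
\item The condition is also necessary for all finite posets with a least element, and it characterizes rigidity for all finite acyclic quivers. This covers every poset, lattice and face category among the specializations in \cite{Mar25}.
\item In these two classes, every failure of rigidity comes from an explicit homeomorphism, either a coordinatewise power or a piecewise linear coupling layer.
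\end{enumerate}

We turn to earlier work. For groups, our question is de Rham's problem of nonlinear similarity. Groups of odd order are rigid \cite{HP,MR}, whereas cyclic groups of order $4k$, $k>1$, are not \cite{CS}. The case of one linear operator was studied in \cite{KR}. The closest result to ours is that of Rybalkina and Sergeichuk \cite{RS12}, who proved that quivers of type $A$ are rigid. Later papers treat oriented cycles \cite{RS14}, matrix pencils \cite{FRS} and systems of forms \cite{FFRS}. The proof in \cite{RS12} recovers a representation from the dimensions of certain subspaces. That method cannot work when representations have continuous moduli, as they do for many of our rigid categories. Nonlinear equivariant maps on quiver representations also occur in network dynamics \cite{NRS}. The CENN papers \cite{Mar25,Mar26} study approximation rather than invertibility.

Several of our tools have precedents. Flips are variants of reflection functors \cite{BGP} and of Ladkani's flip-flops \cite{Lad}. Lemma~\ref{lem:preproj} adapts the separation argument for preprojective components \cite{BLS}. Nonlinear sections of nonsplit extensions are a known source of homeomorphisms between Banach spaces \cite{GK}, and our section is a signed Lov\'asz extension \cite{Lov}.

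Section~\ref{sec:defs} gives the definitions, with informal comments. Section~\ref{sec:main} states the theorem and sketches its proof, and Section~\ref{sec:conclusion} concludes. The appendix contains the complete proof, followed by specializations to trees, lattices and sheaves.

\section{Invertible Equivariant Maps}\label{sec:defs}

For the representation theory of finite-dimensional algebras, see \cite{ARS}.

\subsection{Feature functors and rigidity}

Let $\C$ be a finite category. As in the treatment of posets in \cite{Mar25}, we take the base space to be a point. Feature functors on $\C$ are contravariant, so we put $P:=\C^{\op}$. A \emph{feature functor} $X$ then assigns a finite-dimensional real vector space $X(y)$ to each object of $P$, and a linear transport to each arrow of $P$, functorially. For a poset we write the transports as $X_{yz}:X(y)\to X(z)$ for $y\le z$ in $P$. Thus features move upward in $P$, and \emph{a least element of $\C$ is a greatest element of $P$}.

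We write $\EqvCont(X,Y)$ for the natural transformations with continuous components, and $\Hom(X,Y)$ for those with linear components.

\begin{definition}[Rigidity]
We write $X\approx Y$ if some $\Phi\in\EqvCont(X,Y)$ has only homeomorphisms as components, and $X\cong Y$ if $\Phi$ can be chosen linear. We call $\C$ (or $P$) \emph{rigid} if $X\approx Y$ implies $X\cong Y$.
\end{definition}

\begin{example}[Median layer]\label{ex:median}
The \emph{claw} is the poset with three incomparable elements below a fourth. Three lines in a vector space define a feature functor on it. The homeomorphism
\[
(x_1,x_2,x_3)\longmapsto\bigl(x_1-x_3,\ x_2-x_3,\ \mathrm{median}(x_1,x_2,x_3)\bigr)
\]
of $\R^3$ sends the three coordinate axes onto three coplanar lines. Hence the claw is not rigid.
\end{example}

\subsection{Scalar channels}

The scalar functor $S$ has value $\R$ at every object and identity transports. In \cite{Mar25}, a natural transformation $X\Rightarrow S$ is called a scalar channel, and it supplies the argument of a gate. We need only the linear ones.

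\begin{definition}[Few channels]
A \emph{channel} of $X$ is an element of $\Hom(X,S)$. We say that $\C$ (or $P$) has \emph{few channels} if $\dim\Hom(M,S)\le1$ for every indecomposable feature functor $M$, with equality for only finitely many isomorphism classes.
\end{definition}

Informally, each half of the definition excludes one source of nonlinearity. With two independent channels, a layer can treat different directions in a plane differently, as the median does. Infinitely many channels arise, for instance, from a cycle, and a power map can change the monodromy around that cycle.

\subsection{Flips}

A finite poset is a \emph{rooted forest} if each element has at most one lower cover.

\begin{definition}[Flip]\label{def:flip}
Let $v\in P$ have exactly two lower covers $a,b$. Suppose that the common upper bounds of $a$ and $b$ form a chain $V=\{v=v_0<\dots<v_k\}$, and that $v_{i-1}$ is the only lower cover of $v_i$ for $i\ge1$. The \emph{flip} of $P$ at $v$ is the poset
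\[
P'=(P\setminus V)\cup\{p_0<\dots<p_k\}.
\]
The order on $P\setminus V$ is unchanged. For $y\in P\setminus V$, we set $y<p_i$ iff $y\le a$ and $y\le b$, and we set $p_i<y$ iff $a\le y$ or $b\le y$. A finite poset is \emph{reducible} if some finite sequence of flips turns it into a rooted forest.
\end{definition}

A flip replaces a place where two features are compared by a place that stores the matching pairs. Such a fiber product is defined without addition, so nonlinear natural maps act on it.

\section{Classification of Rigid Categories}\label{sec:main}

\begin{theorem}[Rigidity theorem]\label{thm:main}
Let $\C$ be a finite poset or the free category on a finite acyclic quiver. Consider the following conditions.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\C$ is rigid.
\item $\C$ has few channels.
\item $\C^{\op}$ is a reducible poset.
\end{enumerate}
Then \textup{(b)} and \textup{(c)} are equivalent, and they imply \textup{(a)}. If $\C$ is a poset with a least element, or is free, then all three conditions are equivalent.
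\end{theorem}

\paragraph{Proof outline of Theorem~\ref{thm:main}.}
Each step below has its own subsection in the appendix.

\emph{Step 0 (Minors and cycles).} Rigidity passes to subposets and to contractions. A quiver whose underlying graph has a cycle satisfies neither (a) nor (b).

\emph{Step 1 (Rooted forests).} We mollify a natural homeomorphism at the root. Its derivatives extend to linear natural maps, and one of them is invertible at the root. Fitting's lemma and cancellation then allow induction on the forest.

\emph{Step 2 (Undoing flips).} Rigidity and the property of having few channels both pass from $P'$ to $P$. Hence (c) implies (a) and (b).

\emph{Step 3 (Termination).} Under (b), a flip is available unless $P$ is a rooted forest. Auslander--Reiten theory shows that the flip preserves (b) and lowers the number of indecomposables with a channel. Hence (b) implies (c).

\emph{Step 4 (Obstructions).} We construct nonlinear similarities on a finite list of trees and on one further poset.

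\emph{Steps 5 and 6 (Completeness of the list).} A tree, or a poset with a greatest element, that avoids all these obstructions is reducible. Hence (a) implies (c) in the two stated classes.

\section{Conclusion}\label{sec:conclusion}

For posets with a least element and for acyclic quivers, linear scalar channels determine whether an invertible equivariant map can change the feature type. The answer depends on the direction of transport and differs from the classification by representation type. For example, a star with any number of outgoing arrows is rigid, while a star with three incoming arrows is not.

For model design, this means that every linear invariant of a feature type obstructs invertible equivariant maps over a rigid category, whatever the architecture. Over the other categories in our two classes, some distinct feature types are interchangeable without loss of information.

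We have not proved that (a) implies (b) for an arbitrary finite poset without a least element. The difficulty is that a continuous natural map on a flip $P'$ need not come from one on $P$. We expect the implication to hold.

\appendix

\section{Proof of the Rigidity Theorem}

In this appendix, a \emph{morphism} is a linear natural transformation. By the Krull--Schmidt theorem, $X\oplus Z\cong Y\oplus Z$ implies $X\cong Y$, and we refer to this as cancellation. Subposets carry the induced order. We put $\up y=\{z:z\ge y\}$. For an up-set $U$, let $S_U$ be the subfunctor of $S$ supported on $U$. The indecomposable projectives are the functors $S_{\up y}$, and every indecomposable injective is a quotient of $S$. We identify an oriented tree with the poset that it generates.

\subsection{Proof Step 0}

To \emph{contract} a cover relation of a poset is to identify its two elements and take the generated order. A \emph{minor} is obtained by repeatedly contracting and passing to subposets.

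\begin{lemma}[Minors]\label{lem:minor}
Minors of a rigid poset are rigid. Subposets of a poset with few channels have few channels.
\end{lemma}

\begin{proof}
Let $D\subset P$. The right Kan extension of a functor $X$ on $D$ has value $\lim_{z\in D\cap\up y}X(z)$ at $y$. Continuous natural maps act on these spaces of compatible tuples, so the extension preserves $\approx$. Restriction to $D$ recovers $X$. Hence $D$ is rigid if $P$ is. Pullback along a contraction preserves $\approx$ and is fully faithful, which settles contractions.

The left Kan extension is fully faithful and left adjoint to restriction. It therefore preserves indecomposability, non-isomorphism and the space of channels.
\qed
\end{proof}

\begin{lemma}[Cycles]\label{lem:cycle}
If the underlying graph of an acyclic quiver has a cycle, then its free category is not rigid and does not have few channels.
\end{lemma}

\begin{proof}
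We may assume that the quiver is connected. Let $X_T$ have $\R^n$ at every vertex, the matrix $T$ on one edge of the cycle, and the identity on all other edges. The morphisms $X_T\to X_{T'}$ are the intertwiners of $T$ and $T'$. For $n=1$, the map $x\mapsto x|x|$ gives $X_2\approx X_4$, although $X_2\not\cong X_4$. Unipotent Jordan blocks give infinitely many indecomposables with a nonzero channel.
\qed
\end{proof}

The lemma applies to the \emph{bowtie}, the poset with two incomparable elements below two other incomparable elements. The free category on a quiver without cycles in its underlying graph is a poset. From now on, $P$ is therefore a finite poset.

\subsection{Proof Step 1}

\begin{lemma}[Linearization at the root]\label{lem:root}
Let $P$ be a connected rooted forest with least element $r$. If $X\approx Y$, then there is a morphism $X\to Y$ that is invertible at $r$.
\end{lemma}

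\begin{proof}
Let $\Phi$ be a natural homeomorphism. Let $L_y$ be the vector space of components at $y$ of morphisms $X|_{\up y}\to Y|_{\up y}$. The sets $\up z$, for the upper covers $z$ of $y$, are disjoint. Hence
\begin{equation}\label{eq:L}
\ell\in L_y\iff Y_{yz}\,\ell\in L_zX_{yz}\ \text{ for every upper cover $z$ of $y$}.
\end{equation}
We claim that the derivative $D(\rho*\Phi_y)$ takes values in $L_y$ for every $\rho\in C_c^\infty(X(y))$.

We use downward induction on $y$. Let $z$ be an upper cover of $y$. By induction, $\Phi_z$ is a locally uniform limit of smooth maps $\Psi_n$ whose derivatives lie in $L_z$. Naturality gives $Y_{yz}\Phi_y=\lim_n\Psi_nX_{yz}$, and so
\[
Y_{yz}\,D(\rho*\Phi_y)=\lim_n\ \rho*D(\Psi_nX_{yz}).
\]
The right side takes values in the finite-dimensional space $L_zX_{yz}$. Now \eqref{eq:L} proves the claim.

By invariance of dimension, $\dim X(r)=\dim Y(r)$. Choose a mollification $\Psi=\rho*\Phi_r$ with $\|\Phi_r^{-1}\Psi(x)-x\|\le\frac12$ on the closed unit ball. For $\|\xi\|\le\frac12$, Brouwer's theorem gives a fixed point of $x\mapsto x-\Phi_r^{-1}\Psi(x)+\xi$ in that ball. Thus $\Phi_r(\xi)$ is a value of $\Psi$, and the image of $\Psi$ has nonempty interior. By Sard's theorem, $D\Psi$ is invertible at some point. This derivative lies in $L_r$.
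\qed
\end{proof}

\begin{lemma}[Rooted forests]\label{lem:forest}
Every rooted forest is rigid and has few channels.
\end{lemma}

\begin{proof}
We may assume that $P$ is connected, with least element $r$. We prove rigidity by induction on $|P|$. If $X\approx Y$, Lemma~\ref{lem:root} gives morphisms $f:X\to Y$ and $g:Y\to X$, both invertible at $r$. Take the Fitting decompositions $X=X_1\oplus X_0$ for $gf$ and $Y=Y_1\oplus Y_0$ for $fg$, where the index $0$ marks the nilpotent part. Then $f$ restricts to an isomorphism $X_1\cong Y_1$, and $X_0(r)=Y_0(r)=0$.

By induction, $X$ and $Y$ have isomorphic restrictions to $P\setminus\{r\}$. By cancellation, so do $X_0$ and $Y_0$. Since these two functors vanish at $r$, they are isomorphic. Thus $X\cong Y$.

Every subfunctor of $S$ is a direct sum of functors $S_{\up y}$, hence projective. So the image of a channel splits off its domain. An indecomposable with a nonzero channel is therefore some $S_{\up y}$, whose space of channels is one-dimensional.
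\qed
\end{proof}

\subsection{Proof Step 2}

Fix a flip as in Definition~\ref{def:flip}. For a functor $X$ on $P$, define $FX$ on $P'$ by keeping $X$ on $P\setminus V$ and setting
\[
FX(p_i)=X(a)\times_{X(v_i)}X(b).
\]
The new transports are the inclusions $FX(p_i)\subset FX(p_{i+1})$, the two projections, and the maps $(X_{ya},X_{yb})$ for $y\le a,b$. This is a functor because no element of $P\setminus V$ lies above both $a$ and $b$. The construction preserves $\approx$, and $FS\cong S$.

Call $X$ \emph{covered} if all the maps $X(a)\oplus X(b)\to X(v_i)$ are surjective. Call a functor $Z$ on $P'$ \emph{separated} if all the maps $Z(p_i)\to Z(a)\oplus Z(b)$ are injective.

\begin{lemma}[Flip equivalence]\label{lem:flip}
Every $X$ is a direct sum $X^\circ\oplus N$, where $X^\circ$ is covered and $N$ is supported on $V$. We have $FN=0$, and $F$ is an equivalence from covered functors to separated functors.
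\end{lemma}

\begin{proof}
Let $X^\circ$ be the subfunctor generated by the spaces $X(y)$ with $y\notin V$. Its transports along $V$ are surjective. Choose a complement $N(v_k)$ of $X^\circ(v_k)$. Going down the chain, choose a complement $N(v_i)$ of $X^\circ(v_i)$ that lies in the preimage of $N(v_{i+1})$. Surjectivity makes this possible. Since $V$ is an up-set, $N$ is a subfunctor.

A quasi-inverse of $F$ sends a separated $Z$ to the functor whose value at $v_i$ is
\[
\bigl(Z(a)\oplus Z(b)\bigr)\big/\{(\alpha,-\beta):(\alpha,\beta)\in Z(p_i)\}.
\]
For $y\le a,b$, the two induced maps from $Z(y)$ to this quotient agree, since $y<p_i$.
\qed
\end{proof}

\begin{lemma}[Reducible posets]\label{lem:ca}
A reducible poset is rigid and has few channels.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:forest}, it suffices to pass both properties from $P'$ to $P$. Let $X=X^\circ\oplus N$ and $Y=Y^\circ\oplus N'$, and suppose that $X\approx Y$. Then $FX\approx FY$, so $FX\cong FY$ and $X^\circ\cong Y^\circ$. The chain $V$ is rigid, so $X|_V\cong Y|_V$. Cancellation gives $N\cong N'$.

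An indecomposable $M$ on $P$ is covered or supported on $V$. In the first case, $\Hom(M,S)\cong\Hom(FM,S)$, and the indecomposable $FM$ determines $M$. In the second case, $M$ is one of the finitely many interval functors on $V$, and $\dim\Hom(M,S)\le1$.
\qed
\end{proof}

\subsection{Proof Step 3}

A \emph{chain of morphisms} is a sequence of nonzero non-isomorphisms between indecomposables. An indecomposable $M$ is \emph{preprojective} if the chains ending at $M$ have bounded length. The maximal length is its \emph{depth}. Every term of such a chain is then preprojective, and no nonempty chain leads from $M$ to itself.

We use three standard facts \cite{ARS}, where $\tau$ is the Auslander--Reiten translate and $M$ is indecomposable.
\begin{enumerate}[label=(AR\arabic*),leftmargin=3.5em]
\item There is a morphism $E\to M$ through which every non-isomorphism from an indecomposable to $M$ factors. If $M$ is projective, then $E$ is its radical. Otherwise, the indecomposable summands of $E$ are exactly the targets of irreducible morphisms from $\tau M$. In both cases they are the sources of irreducible morphisms to $M$.
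\item Every non-isomorphism from $M$ to an indecomposable factors through a direct sum of targets of irreducible morphisms from $M$.
\item If $\Hom(I,\tau M)=0$ for all injective $I$, then $M$ has projective dimension at most one.
\end{enumerate}
By (AR1), $M$ is preprojective whenever all indecomposable summands of $E$ are.

\begin{lemma}[The scalar functor is preprojective]\label{lem:preproj}
If $P$ is connected and has few channels, then $S$ is preprojective.
\end{lemma}

\begin{proof}
We use induction on $|P|$.

\emph{(i) Projectives are preprojective.} Let $c$ be minimal and put $R=P\setminus\{c\}$. We regard functors on $R$ as functors on $P$ that vanish at $c$. Let $U_1,\dots,U_s$ be the connected components of $\up c\setminus\{c\}$, so that the radical of $S_{\up c}$ is $\bigoplus_jS_{U_j}$.

The sets $U_j$ lie in distinct components $R_j$ of $R$. Indeed, suppose that $U_1$ and $U_2$ lie in the same component. Put a unipotent Jordan block on all transports from $c$ to $U_1$, and the identity on all other transports. This gives infinitely many indecomposables with a nonzero channel, which is impossible.

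By Lemma~\ref{lem:minor} and induction, $S_{U_j}\subset S_{R_j}$ is preprojective over $R$. We claim that a chain over $P$ ending at $S_{U_j}$ consists of functors on $R$. Otherwise, let $N\to L$ be its last morphism with $N(c)\ne0$. Then $L$ is supported on $R_j$. Some indecomposable summand $N_1$ of $N|_R$ maps nontrivially to $L$, so it is also supported on $R_j$.

The subfunctor $N_1$ is not a summand of $N$. Hence the projection $N|_R\to N_1$ does not kill all transports from $N(c)$, and we obtain a nonzero morphism $S_{U_j}\to N_1$. We now have a sequence of nonzero morphisms
\[
S_{U_j}\to N_1\to L\to\dots\to S_{U_j}
\]
between indecomposables over $R$. They must all be isomorphisms. But $N_1\to L$ factors through $N$, so $N_1$ is a summand of $N$. This contradiction proves the claim.

Thus each $S_{U_j}$ is preprojective over $P$, and so is $S_{\up c}$. Every indecomposable projective embeds in $S_{\up c}$ for some minimal $c$.

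\emph{(ii) If $M$ is preprojective and $M\to N$ is irreducible, then $N$ is preprojective.} We use induction on the depth of $M$. By (i), we may assume that $N$ is not projective. There is an irreducible morphism $\tau N\to M$, so $\tau N$ has smaller depth. The induction hypothesis for $\tau N$ and (AR1) give the assertion.

\emph{(iii) Conclusion.} Start with an indecomposable projective, which has a nonzero channel. If a preprojective $M\not\cong S$ has a nonzero channel, then (AR2) and (ii) give a preprojective of greater depth with a nonzero channel. There are only finitely many of these, so we eventually reach $S$.
\qed
\end{proof}

\begin{lemma}[Termination]\label{lem:bc}
A poset with few channels is reducible.
\end{lemma}

\begin{proof}
We may assume that $P$ is connected. It has no bowtie as a subposet, by Lemmas~\ref{lem:minor} and~\ref{lem:cycle}. It has no claw either, since three lines in a plane form an indecomposable with two independent channels.

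\emph{A flip exists.} If $P$ is not a rooted forest, let $v$ be maximal among the elements with at least two lower covers. As there is no claw, $v$ has exactly two, $a$ and $b$. As there is no bowtie, their common upper bounds form a chain, and so do their common lower bounds. The first chain starts at $v$, and its other elements have one lower cover each. So we can flip at $v$.

\emph{Every indecomposable $Z$ on $P'$ with a nonzero channel is separated.} Let $K\subset Z$ be supported on the $p_i$, with $K(p_i)=\ker(Z(p_i)\to Z(a)\oplus Z(b))$. Then $Z/K$ is separated, and the channel vanishes on $K$. So $Z/K$ has a summand $FM$, where $M$ is a covered indecomposable with a nonzero channel.

Suppose that an indecomposable injective $I$ maps nontrivially to $\tau M$. For a summand $E_1$ of $E$ in (AR1), the sequence
\[
S\to I\to\tau M\to E_1\to M\to S
\]
then contradicts Lemma~\ref{lem:preproj}. By (AR3), $M$ has projective dimension at most one.

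If $a$ and $b$ have common lower bounds, let $c$ be the greatest. For every projective $X$ on $P$, the complex
\[
0\to X(c)\to X(a)\oplus X(b)\to X(v),
\]
whose last map is the difference of the transports, is exact. Applying the long exact cohomology sequence to a projective resolution of length one shows that $M(c)\to M(a)\oplus M(b)$ is injective. So the transports of $FM$ along $c<p_0<\dots<p_k$ are injective. If there is no common lower bound, we omit $c$.

We now lift the inclusion $FM\to Z/K$ to $Z$. Outside the $p_i$ we have $Z=Z/K$. At $p_0,\dots,p_k$ in turn, the lift is prescribed on the image of the preceding injective transport, and we extend it to a linear lift on the whole space. Compatibility with the transports to $a$ and $b$ is automatic. Thus $FM$ is a summand of $Z$, and $Z\cong FM$ is separated.

By Lemma~\ref{lem:flip}, $P'$ has few channels. It has strictly fewer indecomposables with a nonzero channel than $P$, because $S_V$ is not covered. Induction on this number completes the proof.
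\qed
\end{proof}

\subsection{Proof Step 4}

An \emph{arm} is a path starting at a vertex called the center. It has \emph{type} $(i,e)$ if $i$ of its edges point toward the center and $e$ point away from it.

Each row of Table~\ref{tab:obs} describes a tree and a functor $M_\lambda$ on it. The center carries $\R^n$. We read each arm outward from the center. An entry in braces is an inward edge: it imposes the stated equations, and its transport is the inclusion. An entry $\hat x_k$ is an outward edge whose transport forgets $x_k$, and $\hat x_3\hat x_4$ is one edge that forgets two coordinates. No equation involves a coordinate forgotten on the same arm. Hence \emph{the inward and outward edges of an arm may be interleaved in any order}, and each row stands for all the resulting orientations.

\begin{table}[!h]
\centering
\caption{The obstructions. Here $(*)$ denotes the two equations $x_3=x_2,\ x_4=\lambda x_1$.}
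\renewcommand{\arraystretch}{1.25}
\scriptsize
\begin{tabular}{l@{\ \ }c@{\ \ }l@{\ \ }l@{\ \ }l}
\hline
& $n$ & \textbf{Arm 1} & \textbf{Arm 2} & \textbf{Arm 3}\\
\hline
$G_0$ & 2 & $\{x_2=x_1\}$ & $\{x_2=\lambda x_1\}$ & empty\\
$G_1$ & 3 & $\hat x_3$ & $\{x_3=x_2\},\{x_2=\lambda x_1\}$ & $\{x_3=x_1\}$\\
$G_2$ & 4 & $\hat x_4,\hat x_3$ & $\{(*)\}$ & $\{x_4=x_2\},\{x_3=x_1\}$\\
$G_3$ & 5 & $\hat x_3\hat x_4$ & $\hat x_5,\{(*)\}$ & $\{x_5=x_3\},\{x_4=x_2\},\{x_3=x_1\}$\\
$G_4$ & 6 & $\hat x_6,\hat x_5,\hat x_4,\hat x_3$ & $\{x_4=x_2,\,x_5=x_1,\,x_6=0\}$ & $\{x_5=x_3,\,x_6=x_1\},\{x_3=x_2,\,x_4=0\}$\\
$G_5$ & 3 & $\hat x_3,\hat x_1$ & $\hat x_2,\{x_3=x_1\}$ & $\{x_3=x_2\},\{x_2=\lambda x_1\}$\\
$G_6$ & 4 & $\hat x_3\hat x_4$ & $\hat x_1,\hat x_2,\{x_4=\lambda x_3\}$ & $\{x_3=x_1\},\{x_4=x_2\},\{x_2=x_1\}$\\
$G_7$ & 4 & $\hat x_4,\hat x_3,\hat x_1$ & $\{(*)\}$ & $\hat x_2,\{x_4=x_3\},\{x_3=x_1\}$\\
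\hline
\end{tabular}
\label{tab:obs}
\end{table}

For $k\le3$, we complete $G_k$ at the far end of arm 3 in two ways. In $G_k^+$, we attach two outward edges there, with transports $x_1$ and $x_2$ to $\R$. In $G_k^-$, we attach one inward edge $\{x_1=0\}$ and set $\lambda=0$. Thus $G_0^-$ is the claw, and $G_0^+$ is the star with two inward and two outward edges.

Let $B_i,C_i\subset\R^n$ be the subspaces cut out by the first $i$ inward edges of arms 2 and 3, respectively. The poset $G_8$ is obtained from $G_4$ by deleting the center and adding a new minimal element below the first vertices of arms 2 and 3. The new element carries $B_1\cap C_1$. Thus $G_8$ is a four-element zigzag lying below a four-element chain.

\begin{lemma}[Obstructions]\label{lem:obs}
None of the posets $G_0^\pm,\dots,G_3^\pm,G_4,\dots,G_8$ is rigid.
\end{lemma}

\begin{proof}
\emph{(i) Invariant lines.} Consider a morphism $M_\lambda\to M_\mu$ on one of the trees. The spaces along an arm are subquotients of $\R^n$. By induction along the arm, the components on them are induced by the central component. So the central component maps each subspace cut out by initial equations of an arm into its counterpart, and it preserves each span of initially forgotten basis vectors $e_k$. It also respects sums and intersections of these subspaces.

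In every row, $\langle e_3,\dots,e_n\rangle$ is preserved. So the morphism induces a map of the plane $H$ with coordinates $x_1,x_2$. Put $L_\kappa=\{x_2=\kappa x_1\}$ and $L_\infty=\{x_1=0\}$. The following subspaces project onto the indicated lines of $H$:
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|c|c|c|c}
 & L_1 & L_\lambda & L_0 & L_\infty\\ \hline
G_1 & B_1\cap C_1 & B_2 & & \\
G_2 & (B_1+\langle e_4\rangle)\cap C_2 & B_1\cap C_1 & & \\
G_3 & (B_1+\langle e_4\rangle)\cap C_3 & B_1\cap C_2 & & \\
G_5 & B_1\cap C_1 & C_2 & \langle e_1,e_3\rangle & \langle e_2\rangle\\
G_6 & C_3 & B_1\cap C_2 & \langle e_1\rangle & \langle e_1,e_2\rangle\cap C_1\\
G_7 & (B_1+\langle e_4\rangle)\cap C_2 & B_1\cap C_1 & \langle e_1,e_3,e_4\rangle & \langle e_2\rangle
\end{array}
\]
For $G_3$, note that $\langle e_4\rangle=\langle e_3,e_4\rangle\cap C_1$. For $G_0$, the arms are $L_1$ and $L_\lambda$ themselves. For $k\le3$, the space at the end of arm 3 projects isomorphically onto $H$. So the added edges supply $L_0$ and $L_\infty$ in $G_k^+$, and they supply $L_\infty$ in $G_k^-$, where $L_\lambda=L_0$.

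For $G_4$, the lines $L_1$, $L_0$ and $L_\infty$ are the projections of
\begin{gather*}
(B_1+\langle e_6\rangle)\cap(C_1+\langle e_6\rangle)\cap(C_2+\langle e_4,e_5,e_6\rangle),\\
(B_1+\langle e_5,e_6\rangle)\cap(C_2+\langle e_6\rangle),\qquad (B_1\cap C_1)+\langle e_6\rangle.
\end{gather*}
The same expressions work for $G_8$, at the vertex that carries $\R^6/\langle e_6\rangle$.

In all cases, the induced map on $H$ preserves $L_0$, $L_1$ and $L_\infty$, so it is a scalar. When $\lambda$ is a free parameter, this map also sends $L_\lambda$ into $L_\mu$.

\emph{(ii) The posets $G_k^+$, $G_5$, $G_6$, $G_7$.} Applying $x\mapsto x|x|$ to every coordinate gives $M_2\approx M_4$. A linear isomorphism would induce a nonzero scalar on $H$ that sends $L_2$ to $L_4$. This is impossible.

\emph{(iii) The posets $G_k^-$, $G_4$, $G_8$.} Here the functor $M$ is defined by equations of the forms $x_i=x_j$ and $x_i=0$. The coordinates $x_1,x_2$ are never forgotten, so they are channels. Let $E(y)$ have a basis $\delta_s$, indexed by the vectors $s\in M(y)$ with all coordinates in $\{0,\pm1\}$. The transports of $M$ act on these indices. This defines a functor $E$ and a morphism $\pi:E\to M$ with $\pi(\delta_s)=s$.

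Let $\theta_t$ replace each coordinate $x_i$ by its sign if $|x_i|>t$, and by $0$ otherwise. Put
\[
\sigma(x)=\int_0^\infty\bigl(\delta_{\theta_t(x)}-\delta_0\bigr)\,dt .
\]
Each $\theta_t$ preserves the equations and commutes with the transports, so $\sigma$ is natural. The set of $t$ with $\theta_t(x)\ne\theta_t(x')$ has measure at most $\|x-x'\|_1$, so $\sigma$ is continuous. In fact it is piecewise linear. Since $\pi\sigma=\mathrm{id}$, the coupling map $(z,x)\mapsto z+\sigma(x)$ gives
\[
\ker\pi\oplus M\approx E .
\]

Suppose that $\ker\pi\oplus M\cong E$. Counting dimensions in the exact sequence
\[
0\to\Hom(M,\ker\pi)\to\Hom(M,E)\to\Hom(M,M)
\]
shows that $\pi$ has a linear natural section. We have $E=\bigoplus_\xi E_\xi$, where $E_\xi$ is spanned by the $\delta_s$ with $(s_1,s_2)=\xi$. Thus $\mathrm{id}_M$ is a sum of endomorphisms $M\to E_\xi\xrightarrow{\pi}M$. Each of these induces a map on $H$ with image in $\R\xi$. By (i), that map is a scalar, so it is zero. This contradicts the fact that their sum is the identity of $H$.
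\qed
\end{proof}

\subsection{Proof Step 5}

An arm is \emph{forked} if a rooted tree, whose root has at least two upper covers, is attached by its root at the far end of the arm. It is \emph{plain} if nothing is attached there. The type of an arm counts only the edges of the path.

\begin{lemma}[Reducible trees with three arms]\label{lem:arms}
Let a tree have a plain arm of type $(0,r)$ with $r\ge1$, a second arm of type $(1,e)$, and a third arm of type $(j,f)$ with $j\ge1$. The last two arms may be plain or forked. The tree is reducible if
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $j=1$,
\end{enumerate}
and also if the second arm is plain and one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em,start=2]
\item $r=1$ and $e=0$;
\item $r=1$ and $j=2$;
\item $r=1$, $e=1$, $j=3$, and the third arm is plain;
\item $r=2$, $e=0$, $j=2$, and the third arm is plain;
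\item $r=3$, $e=0$, $j=2$, $f=0$, and the third arm is plain.
\end{enumerate}
\end{lemma}

\begin{proof}
A flip at a sink of degree two replaces $\to\cdot\leftarrow$ by $\leftarrow\cdot\to$. Such flips move the inward edges of each arm next to the center. Let the \emph{state} be the triple of numbers of inward edges. If two entries vanish, the resulting tree is rooted. If exactly one entry vanishes and its arm is plain, we can flip at the center. This replaces the zero by the length of its arm and lowers the other two entries by one. The six cases run as follows:
\[
\begin{array}{rl}
\text{(i)}&(0,1,1)\to(r,0,0),\\
\text{(ii)}&(0,1,j)\to(1,0,j-1)\to\cdots\ \text{until the last entry is }0,\\
\text{(iii)}&(0,1,2)\to(1,0,1)\to(0,1+e,0),\\
\text{(iv)}&(0,1,3)\to(1,0,2)\to(0,2,1)\to(1,1,0)\to(0,0,3+f),\\
\text{(v)}&(0,1,2)\to(2,0,1)\to(1,1,0)\to(0,0,2+f),\\
\text{(vi)}&(0,1,2)\to(3,0,1)\to(2,1,0)\to(1,0,2)\to(0,1,1)\to(3,0,0).
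\end{array}
\]
\qed
\end{proof}

\begin{lemma}[Rigid trees]\label{lem:trees}
A rigid oriented tree is reducible.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:minor} and~\ref{lem:obs}, no obstruction is a minor of the tree. Suppose that three sources do not lie on one path. Keeping the first edge from each of them toward their median, and contracting all other edges, gives the claw. So all sources lie on a path whose ends are sources. We call it the spine. All other edges point away from the spine.

The subtrees attached at interior vertices of the spine have at most one leaf in total. Otherwise, the two end edges of the spine and two leaf edges give the minor $G_0^+$. If there is no such subtree, flips at the sinks of the spine produce a rooted tree.

In the remaining case, the tree has a plain arm of type $(0,r)$ and two further arms, plain or forked, of types $(i,e)$ and $(j,f)$ with $1\le i\le j$. The absence of $G_1^-$ gives $i=1$. If $j=1$, we are in case (i). Assume that $j\ge2$. The absence of $G_1^+$ shows that the second arm is plain.
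\begin{itemize}
\item If $r=1$ and $e=0$, we are in case (ii).
\item If $r=1$ and $e\ge1$, then $G_3^-$ forces $j\le3$. If $j=3$, then $G_3^+$ forces the third arm to be plain, and $G_6$ forces $e=1$. We are in case (iii) or (iv).
\item If $r\ge2$ and $e=0$, then $G_2^-$ forces $j=2$, and $G_2^+$ forces the third arm to be plain. Also $G_4$ forces $r\le3$, and $G_7$ forces $f=0$ when $r=3$. We are in case (v) or (vi).
\item If $r\ge2$ and $e\ge1$, then $G_5$ is a minor, which is impossible.
\end{itemize}
Lemma~\ref{lem:arms} completes the proof.
\qed
\end{proof}

\subsection{Proof Step 6 (last step)}

Let $T(i,j,k)$ be the tree with plain arms of types $(i,0)$, $(j,0)$ and $(0,k)$. Then
\begin{equation}\label{eq:T}
G_1^-=T(2,2,1),\qquad G_2^-=T(1,3,2),\qquad G_4=T(1,2,4).
\end{equation}

\begin{lemma}[Rigid posets with a greatest element]\label{lem:top}
If $P$ is rigid and has a greatest element, then $P$ is reducible.
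\end{lemma}

\begin{proof}
Adjoining a least element commutes with flips and preserves rooted forests. By induction on $|P|$, we may therefore assume that $P$ has no least element.

\emph{(1) Shape of $P$.} There is no claw, so $P$ has width two and exactly two minimal elements. Let $V$ be the set of elements comparable with every element. Each member of $V$ lies above both minimal elements. Since $G_0^+$ is excluded, the elements above it form a chain. So $V$ is a chain and an up-set.

By Dilworth's theorem, $P\setminus V$ is a disjoint union of chains $a_1<\dots<a_g$ and $b_1<\dots<b_h$. Here $a_1,b_1$ are incomparable, and so are $a_g,b_h$. Relations in both directions between the chains would make these four elements a bowtie. If there are no relations between the chains, Lemma~\ref{lem:trees} applies. So we may assume that $a_1<b_h$ and that no $b_j$ lies below an $a_i$.

Suppose that $a_i<b_j$ is a cover with $i>1$ and $j<h$. After we contract it, the contracted element and $a_1,b_1,a_g,b_h$ form $G_0^+$. Hence every cover between the chains starts at $c:=a_1$ or ends at $d:=b_h$. Write the chains as
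\[
c<A<A',\qquad B<B'<d,
\]
where $A$ consists of the $a_i\ne c$ below $d$, and $B'$ consists of the $b_j\ne d$ above $c$. No element of $A\cup A'$ is comparable with an element of $B\cup B'$. Put
\[
u=|A|\ge0,\quad w=|A'|\ge1,\quad l=|B|\ge1,\quad m=|B'|\ge0,\quad t=|V|\ge1.
\]
We compare \eqref{eq:T} with the following subposets:
\begin{align*}
P\setminus(\{c\}\cup A')&=T(u,\,l+m,\,t), \tag{S1}\\
P\setminus(A'\cup B')&=T(u+1,\,l,\,t), \tag{S2}\\
P\setminus(A\cup A')&=T(1,\,l,\,m+t), \tag{S3}\\
P\setminus(B'\cup\{d\})&=T(1+u+w,\,l,\,t-1), \tag{S4}\\
P\setminus(\{c\}\cup A)&=T(w,\,l+m+1,\,t-1), \tag{S5}\\
P\setminus\{c,d\}&=T(u+w,\,l+m,\,t-1). \tag{S6}
\end{align*}
If $t\ge2$, then (S4)--(S6) give $l=w=1$ and $um=0$. If $u\ge1$, then (S2) gives $l=1$. Setting $q=u+t-1$, we conclude that $q\ge1$ implies $l=1$.

\emph{(2) First flips.} Flip at $\min V$. If $w\ge2$, then $t=1$, and we go on to flip at the top $w-1$ elements of $A'$ in descending order. The resulting poset $P_1$ consists of
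\begin{itemize}
\item a tree $Q$ with plain arms of types $(0,1)$, $(q,0)$ and $(m,w)$;
\item the element $c$, lying below all of $Q$;
\item the chain $B$, attached below the far end $b^*=\min(B'\cup\{d\})$ of the third arm.
\end{itemize}
Below, the Roman numerals refer to Lemma~\ref{lem:arms}.

\emph{(3) The case $m=0$.} Now $P_1$ is a tree with arms of types $(0,1)$, $(q+1,0)$ and $(l,w)$. It is reducible by (ii) if $q=0$, and by (iii) if $q=1$.

Let $q=2$. If $w\ge2$, then $t=1$ and $u=2$. In that case $P\setminus V$ is a tree with arms of types $(0,w)$, $(1,1)$ and $(2,0)$, which contains $G_5$. So $w=1$, and (iv) applies.

The case $q\ge3$ cannot occur. If $u=0$, then $t\ge4$ and $P$ contains $G_8$. If $u=1$, then (S4) contains $G_2^-$. If $u=2$, then (S2) contains $G_2^-$. If $u\ge3$, then contracting the cover $\max A<d$ gives $T(u,1,w+t)$, which contains $G_2^-$.

\emph{(4) The case $m\ge1$.} We first show that $q\le1$. If $t=1$, then (S1) gives $u\le1$. If $t\ge2$, then $u=0$, and (S5) gives $t=2$.

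We flip $Q$ to a rooted tree. If $q=0$, then $Q$ is a path and we flip at interior sinks. If $q=1$, we follow (ii). None of these flips removes $b^*$. They are therefore flips of the whole poset, and they keep $c$ below the tree and $B$ attached at $b^*$.

If $q=1$, the whole poset becomes a tree with arms of types $(0,1)$, $(2,0)$ and $(1,m+w)$. It is reducible by (iii).

If $q=0$, it becomes a tree with arms of types $(0,m+1)$, $(1,0)$ and $(l,w)$. By (S3), we have $l\le2$. If $l=1$, then (i) applies. Let $l=2$. Then $P\setminus V$ is a tree with center $b^*$ and arms of types $(0,m)$, $(1,w)$ and $(2,0)$. The absence of $G_5$ gives $m=1$, and (v) applies.
\qed
\end{proof}

Lemmas~\ref{lem:ca} and~\ref{lem:bc} show that (b) and (c) are equivalent and imply (a) for posets. Lemma~\ref{lem:top} gives the converse when $\C$ has a least element. Lemmas~\ref{lem:cycle} and~\ref{lem:trees}, applied to each connected component, settle free categories. This proves Theorem~\ref{thm:main}.

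\section{Specializations to Trees, Lattices and Sheaves}

We derive the entries of Table~\ref{tab:examples}.

\subsection{Trees}

\paragraph{Trees with a single source.}
These describe repeated coarsening of one finest feature. They are rigid by Lemma~\ref{lem:forest}. The case of a star, which has wild representation type once it has five edges, reads as follows.

\begin{corollary}[Rigidity of linear foliations]
Let $U_1,\dots,U_k$ and $W_1,\dots,W_k$ be subspaces of $\R^n$. Suppose that a homeomorphism of $\R^n$ maps each coset of $U_i$ onto a coset of $W_i$, for every $i$. Then some linear automorphism maps $U_i$ onto $W_i$ for every $i$.
\end{corollary}

\begin{proof}
The homeomorphism induces homeomorphisms $\R^n/U_i\to\R^n/W_i$. Apply rigidity to the two stars of quotient maps.
\qed
\end{proof}

By Example~\ref{ex:median}, it is not enough to assume that each $U_i$ is mapped onto $W_i$.

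\paragraph{Trees with a single sink.}
These describe repeated merging of features. A node of a diagram of type $A$, $D$ or $E$ is \emph{minuscule} if it has coefficient one in the highest root.

\begin{corollary}[Minuscule classification]
An oriented tree with a single sink is rigid if and only if it is a Dynkin diagram and the sink is a minuscule node.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:arms} and the proof of Lemma~\ref{lem:trees}, the rigid trees with a single sink are the paths and
\[
T(1,1,r),\qquad T(1,j,1),\qquad T(1,2,2),\qquad T(1,2,3).
\]
Their sinks are any node of $A_n$, any of the three ends of $D_n$, the end of a long arm of $E_6$, and the end of the longest arm of $E_7$. These are exactly the minuscule nodes.
\qed
\end{proof}

Condition (b) explains this list. The channels of $M$ are the linear forms on its space at the sink. Over a Dynkin diagram, the indecomposables correspond to the positive roots \cite{BGP}, so the largest number of independent channels is the coefficient of the sink in the highest root.

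\subsection{Posets/Lattices}

Theorem~\ref{thm:main} applies to every finite lattice. Let $[m]$ be the chain with $m$ elements.

\begin{corollary}[Grids]
For $2\le m\le n$, the lattice $[m]\times[n]$ is rigid if and only if $m=2$ and $n\le4$.
\end{corollary}

\begin{proof}
The center of $[3]\times[3]$ and its four neighbors form $G_0^+$. Contracting the middle rung of $[2]\times[5]$ also produces a subposet $G_0^+$. After its least element is removed, $[2]\times[4]$ has the shape in Lemma~\ref{lem:top} with all five parameters equal to one. The flips in parts (2) and (4) of that proof reduce it. Smaller grids are subposets of it.
\qed
\end{proof}

\subsection{Sheaves/Graphs}

\begin{corollary}[Cellular sheaves and cosheaves]
For either direction of transport, the poset of cells of a finite regular CW complex is rigid if and only if the complex is a disjoint union of paths.
\end{corollary}

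\begin{proof}
A cycle in the $1$-skeleton gives a subposet to which Lemma~\ref{lem:cycle} applies. Every cell of dimension at least two forces such a cycle. So a rigid complex is a forest. At a vertex of degree at least three, each branch of the Hasse diagram contains an edge pointing toward that vertex, so the claw is a minor. Conversely, the Hasse diagram of a path is a path, and flips at its interior sinks reduce it.
\qed
\end{proof}

The rigidity of paths used here is the theorem of \cite{RS12}. The corollary shows that it extends to no other connected regular cell complex.

\end{document}
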